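# Kernel regression with products of random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of kernel regression from $N$ observations when the law of the inputs is arbitrary and their dimension $d$ is large. The known general methods write down an $N\times P$ feature matrix, where $P$ bounds the effective dimension. They therefore spend about $N^{3/2}$ operations to reach the distribution-free rate $N^{-1/2}$.

We lower this exponent for kernels that are well approximated by inner products of small tensor trains. Examples are the Brownian sheet, truncated scrambled wavelets, and the polynomial, Gaussian and Matérn kernels on bounded sets. We show that features built from pairwise products of $\tilde O(\sqrt P)$ random functions, drawn without looking at the data, satisfy the approximation bounds known for $P$ independent Gaussian features. With fast matrix multiplication, this yields an estimator that meets the usual risk bound of ridge regression, up to a universal constant, in $\tilde O(NP^{0.63}+P^{2.373})$ operations of exact arithmetic. In particular, the rate $N^{-1/2}$ costs $\tilde O(N^{1.3})$ for every input law. In the examples, the hidden factors are polynomial in $d$.

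A variant solves Gaussian process regression at arbitrary points, for fixed noise level and fixed accuracy, in $\tilde O(N^{1.76})$ operations.

## 1. Problem setting

We are given i.i.d. pairs $(x_n,y_n)_{n\le N}$ with
$$x_n\sim\mathcal P,\qquad y_n=f^*(x_n)+\eta_n .$$
Conditionally on the inputs, the noise is centred and has variance at most $\sigma^2$. The law $\mathcal P$ is arbitrary. The target $f^*$ belongs to the separable reproducing kernel Hilbert space $\mathcal K$ of a measurable kernel $k$ with $k(x,x)\le1$. Errors are measured in the norm $\|\cdot\|_{\mathcal P}$ of $L_2(\mathcal P)$.

Let $T$ be the integral operator of $k$ on $L_2(\mathcal P)$, and let $\mathcal N(\lambda)=\operatorname{tr}T(T+\lambda)^{-1}\le1/\lambda$ be the effective dimension. The usual risk bound for ridge regression (Caponnetto and De Vito, 2007) has order
$$\lambda\|f^*\|_{\mathcal K}^2+\sigma^2\mathcal N(\lambda)/N. \tag{1}$$
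For $\lambda=N^{-1/2}$ it is $O(N^{-1/2})$, whatever $\mathcal P$ is.

Maillard and Munos (2012) reach this last rate, up to a logarithm, by least squares on the span of $P\approx\sqrt N$ independent Gaussian processes with covariance $k$. For scrambled wavelets on $[0,1]^d$ they evaluate the processes by lazy expansions, at a total cost of order $2^dN^{3/2}\log N+N^2$.

Later work removed the factor $2^d$ and the term $N^2$, but the term $N^{3/2}$ remained (Rudi et al., 2017). Leverage score sampling (Musco and Musco, 2017; Rudi et al., 2018) and tensor sketches (Ahle et al., 2020; Woodruff and Zandieh, 2020) adapt to the effective dimension $P$, and still write down at least $NP$ numbers. An algorithm that sees an arbitrary kernel only through its values needs that many to approximate the ridge solution (Fernandez et al., 2019). Near-linear methods exist in low dimension (for instance Schäfer et al., 2021), at a cost exponential in the dimension.

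We show that products of lazy expansions have enough structure to go below $NP$ in high dimension. For kernels approximated by a *sequential expansion* (Section 2), we prove three results. The notation $\tilde O$ hides polynomial factors in the size of the expansion and in logarithms.

- There is a data-independent random subspace, built from products of $\tilde O(\sqrt P)$ functions, with the approximation guarantees of $P$ Gaussian features (Theorems 3 and 4).
- Given $P\ge\mathcal N(\lambda)$ and $\lambda\gtrsim(\log N)/N$, the bound (1), with $P$ in place of $\mathcal N(\lambda)$, is attained in $\tilde O(NP^{0.63}+P^{2.373})$ operations. The rate $N^{-1/2}$ costs $\tilde O(N^{1.3})$ (Theorem 7 and Corollary 8).
- At fixed accuracy and fixed regularisation, a kernel system on arbitrary points can be solved in $\tilde O(N^{1.76})$ operations. The kernel matrix can be applied, with fixed error in operator norm, in $\tilde O(N^{1.87})$ operations (Theorem 12).

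To our knowledge these bounds are new even for the Gaussian kernel. For the last problem, Indyk et al. (2025) give a subquadratic algorithm when the entries of the Gaussian kernel matrix sum to $O(N)$. We need no such assumption, but our dependence on $d$ is polynomial where theirs is linear. At very high accuracy, kernel ridge regression needs essentially quadratic time under the strong exponential time hypothesis (Backurs et al., 2017).

Several ingredients come from elsewhere. Our feature map is the two-sided sketch that Kressner et al. (2023) use to compress a single tensor. Formula (3) below is modelled on the tangent space projector of Lubich et al. (2015) and on the combination technique for sparse grids (Griebel et al., 1992). One-sided embeddings are emphasised by Camaño et al. (2025). Treating a dominant part exactly and sketching the rest is familiar from Meyer et al. (2021). Evaluating many bilinear forms through one matrix product is the device of Nüsken and Ziegler (2004). The main new step is Theorem 4: a sketch of width $m$ controls, from one side, subspaces of dimension nearly $m^2$.

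The gain is asymptotic. The hidden polynomials have high degree, so the results matter when $d$ is at most a small power of $N$. We do not analyse rounding errors.

## 2. Preliminary theory of sequential expansions

### 2.1 Sequential expansions

We index the initial features by binary words of length $D$, so that $\phi(x)\in\mathcal H=(\mathbb R^2)^{\otimes D}$.

**Definition 1 (Sequential expansion)** *A map $\phi:\mathcal X\to\mathcal H$ is a sequential expansion of depth $D$ and width $b$ if*
$$\phi_w(x)=M_1^{w_1}(x)\cdots M_D^{w_D}(x),\qquad w\in\{0,1\}^D,$$
*where $M_j^a(x)$ is a $b_{j-1}\times b_j$ matrix, $b_0=b_D=1$ and $b_j\le b$. Its kernel is $\langle\phi(x),\phi(x')\rangle$.*

In other words, each $\phi(x)$ is a tensor train (Oseledets, 2011). One value of the kernel costs $O(Db^3)$ operations. Cutting words after the $j$-th digit turns $\phi(x)$ into a matrix $\phi_{\le j}(x)\phi_{>j}(x)^\top$. Its two factors have $b_j$ columns and contain the partial products over prefixes and over suffixes.

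### 2.2 Operations on expansions

**Lemma 2**

*(i) A family of $2^D$ features, at most $b$ of which are nonzero at any point, is a sequential expansion of depth $D$ and width $b$.*

*(ii) A product of kernels with depths $D_i$ and widths $b_i$ has an expansion of depth $\sum D_i$ and width $\max b_i$.*

*(iii) A nonnegative combination of $q$ such kernels has an expansion of depth $\max D_i+\lceil\log_2q\rceil$ and width $\sum b_i$.*

**Proof** A multiple of a basis vector has width one. Expansions of equal depth are added by using block diagonal matrices, so their widths add. This gives (i). For (ii), concatenate the sequences of matrices. For (iii), tensor the rescaled expansions with fixed basis vectors so that they have equal depths and disjoint supports, and add them. ■

Case (i) is the lazy expansion of Maillard and Munos. A product of $d$ lazy expansions may have $b^d$ nonzero terms at a point, but its width is still $b$.

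### 2.3 Conventions

**Assumption on the kernel.** Throughout, we are given a measurable sequential expansion with
$$\sup_{x,x'}|k(x,x')-\langle\phi(x),\phi(x')\rangle|\le\zeta,\qquad 0<\zeta\le1,$$
and the matrices $M_j^a(x_n)$ are part of the input.

We write $f_\alpha=\langle\alpha,\phi(\cdot)\rangle$ and $Y=(y_n)_n$. The matrix $\Phi$ has rows $\phi(x_n)^\top$, and
$$K=\Phi\Phi^\top,\qquad K_k=(k(x_n,x_{n'}))_{n,n'},\qquad \operatorname{df}_\mu(K)=\operatorname{tr}K(K+\mu I)^{-1}.$$

The letters $C,c$ denote positive universal constants. With $\delta$ the failure probability, $\varepsilon$ the accuracy and $\mu$ the regularisation, put
$$\ell=\log\big(2ND(1+\mu^{-1})/(\varepsilon\delta)\big),$$
where a parameter absent from a statement is set to 1. The notation $\tilde O$ hides a fixed polynomial in $D$, $b$ and $\ell$.

**Cost model.** Real arithmetic, comparisons, square roots and random draws have unit cost. Let $\mathsf M(N,m)\ge Nm$ bound the cost of a matrix product with dimensions $N,m,m$ in any order. By Le Gall and Urrutia (2018), $\mathsf M(m^a,m)$ is $O(m^{2.373})$, $O(m^{2.801})$, $O(m^{3.257})$ and $O(m^{5.19})$ for $a=1,\frac32,2,4$ respectively. Cutting matrices into blocks gives
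$$\mathsf M(N,\sqrt P)=\begin{cases}O(NP^{0.629})&\text{if }P\le N,\\ O(NP^{0.6})&\text{if }P\le\sqrt N,\end{cases}\qquad \mathsf M(N,N^{2/3})=O(N^{1.87}). \tag{2}$$
Inverting a matrix of size $m$, or finding an orthonormal basis of its range, costs $O(m^{2.373})$ (Schönhage, 1973; Ibarra et al., 1982).

## 3. Regression with products of random features

### 3.1 Construction of the random subspace

**Two chains of projections.** Let $G_1,\dots,G_{D-1}$ and $G'_2,\dots,G'_D$ be independent matrices with $m$ rows and i.i.d. centred Gaussian entries of variance $1/m$. Starting from $L_0=R_D=1$, define
$$L_j=G_j(L_{j-1}\otimes I_2),\qquad R_{j-1}=G'_j(I_2\otimes R_j).$$
Thus $L_j$ compresses the first $j$ digits and $R_j$ compresses the last $D-j$. Each Gaussian matrix has at most $2m$ columns.

**Random features.** For $1\le j\le D$, set
$$\psi^j(x)=(L_{j-1}\otimes I_2\otimes R_j)\,\phi(x).$$
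Viewed as a matrix, $\psi^j(x)=U_j(x)V_j(x)^\top$, where
$$U_j(x)=(L_{j-1}\otimes I_2)\phi_{\le j}(x),\qquad V_j(x)=R_j\phi_{>j}(x).$$
The up to $2m^2$ entries of $\psi^j$ are therefore sums of $b$ pairwise products of at most $3bm$ functions.

Let $\psi=12\sqrt D\,(\psi^1,\dots,\psi^D)$. We write $\mathcal G$ for the span of its coordinates and $\Psi$ for the matrix with rows $\psi(x_n)^\top$. This matrix is never formed. Lemma 11 multiplies by it, or by its transpose, in $\tilde O(\mathsf M(N,m))$ operations.

### 3.2 Approximation error

Write $\mathcal L_j=L_j^\top L_j$ and $\mathcal R_j=R_j^\top R_j$. Each is an unbiased estimate of the identity with variance of order $1/m$. The first-order errors cancel in the combination
$$Q=\sum_{j=1}^D\mathcal L_{j-1}\otimes I_2\otimes\mathcal R_j-\sum_{j=1}^{D-1}\mathcal L_j\otimes\mathcal R_j. \tag{3}$$
Indeed,
$$I-Q=\sum_{j=2}^D(I-\mathcal L_{j-1})\otimes(I_2\otimes\mathcal R_j-\mathcal R_{j-1}). \tag{4}$$
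To check this, note that the terms beginning with $I$ telescope to $I-I_2\otimes\mathcal R_1$, and that those beginning with $\mathcal L_{j-1}$ sum to $Q-I_2\otimes\mathcal R_1$. Every term of (4) is a product of two independent errors, which leads to the following bound.

**Theorem 3 (Approximation error)** *If $m\ge2D$, then for every law $\mathcal P$ and every $\alpha\in\mathcal H$,*
$$\mathbb E\inf_{g\in\mathcal G}\|f_\alpha-g\|_{\mathcal P}^2\le\frac{6D^2}{m^2}\,\|\alpha\|^2\,\mathbb E_{x\sim\mathcal P}\|\phi(x)\|^2 .$$

This has the form of the bound of Maillard and Munos for about $m^2/D^2$ independent Gaussian features. The next result is uniform in $\alpha$ and adapts to the spectrum of the design.

**Theorem 4 (Uniform approximation)** *Fix any points $x_1,\dots,x_N$, any $\mu>0$, and $P\in[1,N]$ with $\operatorname{df}_\mu(K)\le P$. Let $m=\lceil CD^4\ell^2\sqrt P\rceil$. With probability at least $1-\delta$,*
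$$K\preceq\Psi\Psi^\top+\mu I-\mu(1-1/N)\,e_ne_n^\top\qquad\text{for all }n\le N. \tag{5}$$
*On this event, for every $\alpha\in\mathcal H$ there is $\beta$ such that $\|\Phi\alpha-\Psi\beta\|^2+\mu\|\beta\|^2\le\mu\|\alpha\|^2$.*

The last term of (5) will control the error at each individual point. Both theorems are proved in Appendix A.

### 3.3 Regression algorithm

Least squares over all of $\mathcal G$ would put a power of $D$ in the risk. We avoid this by using $\mathcal G$ only to extend functions quickly from a few data points to all of them. Given $P$ and $0<\mu\le\gamma$, the algorithm has four steps.

1. Draw the features of Theorem 4, and compute all $U_j(x_n)$ and $V_j(x_n)$.
2. Compute estimates $\tau_n\le\hat\tau_n\le C\tau_n$ of the leverage scores $\tau_n=\psi(x_n)^\top(\Psi^\top\Psi+\mu I)^{-1}\psi(x_n)$, as in Appendix B.1. Keep each index $n$ independently with probability $\pi_n=\min\{1,C\ell(\hat\tau_n+1/N)\}$. Let $S$ have one row $\pi_n^{-1/2}e_n^\top$ for each index kept.
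3. Compute $A=(S\Psi)^\top S\Psi+\mu I$ and $K_S=SKS^\top$. Define, without forming them, $\Theta=\Psi A^{-1}(S\Psi)^\top$ and $\tilde\Phi=\Theta S\Phi$.
4. Starting from $z_0=0$, iterate
$$z_{t+1}=z_t-c\,(K_S+\gamma I)^{-1}\big[\Theta^\top(\Theta K_Sz_t-Y)+\gamma z_t\big].$$
Return $f_{\alpha_t}$, where $\alpha_t=(S\Phi)^\top z_t$ is stored through $z_t$.

Step 4 is a preconditioned iteration in the manner of Rudi et al. (2017). Let $\tilde\alpha$ minimise $\tilde J(\alpha)=\|\tilde\Phi\alpha-Y\|^2+\gamma\|\alpha\|^2$, and put $|\alpha|_\sim^2=\|\tilde\Phi\alpha\|^2+\gamma\|\alpha\|^2$.

**Proposition 5** *Under the assumptions of Theorem 4, there is an event of probability at least $1-\delta$, not depending on $Y$, on which $S$ has $\tilde O(P)$ rows and*
$$\|\Phi-\tilde\Phi\|^2\le16\mu,\qquad\|\Phi-\tilde\Phi\|_F^2\le25\mu P,\qquad|\alpha_t-\tilde\alpha|_\sim\le e^{-ct}|\tilde\alpha|_\sim .$$
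*On this event, the algorithm with $t=O(\ell)$ costs $\tilde O(\mathsf M(N,\sqrt P)+P^{2.373})$.*

**Theorem 6 (Ridge regression on any design)** *Let $\gamma>0$, $\varepsilon\in(0,1)$, and $P\in[1,N]$ with $\operatorname{df}_\gamma(K)\le P$. Put $\mu=c\varepsilon^2\gamma$ and $J(\alpha)=\|\Phi\alpha-Y\|^2+\gamma\|\alpha\|^2$. With probability at least $1-\delta$, one can find $\hat\alpha$ with $J(\hat\alpha)\le(1+\varepsilon)\min J$ in*
$$\tilde O\big(\varepsilon^{-5}(NP^{0.63}+P^{2.373})\big)$$
*operations.*

The expression $NP^{0.63}+P^{2.373}$ is smaller than $NP$ by a power of $P$ whenever $P\le N^{0.72}$.

### 3.4 Excess risk of the estimator

**Theorem 7 (Excess risk)** *Suppose that*
$$\frac{C\log(2N/\delta)}N\le\lambda\le1,\qquad\max\{1,\mathcal N(\lambda)\}\le P\le N,\qquad\zeta\le\frac{\delta\lambda}{4N}.$$
*Run the algorithm with $\mu=\gamma=N\lambda$, with $\min\{6P,N\}$ in place of $P$, and with $t=\lceil C\ell\rceil$. With probability at least $1-\delta$ over the inputs and the algorithm, its output $\hat f$ satisfies*
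$$\mathbb E_\eta\|\hat f-f^*\|_{\mathcal P}^2\le C\Big(\lambda\|f^*\|_{\mathcal K}^2+\frac{\sigma^2P}N\Big).$$
*On the same event, training costs $\tilde O(\mathsf M(N,\sqrt P)+P^{2.373})$ operations and each prediction costs $\tilde O(P)$.*

The constant in the risk does not depend on $D$, $b$ or $\mathcal P$. Proposition 5 and Theorems 6 and 7 are proved in Appendix B. Taking $P=1/\lambda=\sqrt N$ and using (2), we obtain the following.

**Corollary 8** *Let $\sqrt N\ge C\log(2N/\delta)$ and $\zeta\le\delta N^{-3/2}/4$. For every law $\mathcal P$, with probability at least $1-\delta$, the algorithm uses $\tilde O(N^{1.3})$ operations and*
$$\mathbb E_\eta\|\hat f-f^*\|_{\mathcal P}^2\le C\,\frac{\|f^*\|_{\mathcal K}^2+\sigma^2}{\sqrt N}.$$

Strassen's multiplication already gives the exponent $1.46$, and optimal matrix multiplication would give $5/4$. We do not know the best possible exponent.

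## 4. Application to specific kernels

### 4.1 Brownian sheets and scrambled wavelets

**Lemma 9** *The Brownian sheet kernel $\prod_{i\le d}\min(x_i,x_i')$ on $[0,1]^d$ has an expansion with $D=dH$, $b=H+1$ and $\zeta=d2^{-H}$. For a fixed compactly supported orthonormal wavelet, the covariance of scrambled wavelets truncated at $H$ levels has an exact expansion with $D=O(dH)$ and $b=O(H)$.*

**Proof** In the basis of hat functions, $\min(s,t)=st+\sum_{j\ge0,l}\Lambda_{j,l}(s)\Lambda_{j,l}(t)$, with $0\le\Lambda_{j,l}\le2^{-j/2-1}$. At each level, at most one hat function is nonzero at a given point. Keeping $j<H$ leaves $2^H$ features, at most $H+1$ of them active, and an error below $2^{-H}$. Apply Lemma 2 (i) and (ii).

For wavelets of order $s$, let $\Pi_j$ be the kernel of the projection on the $j$-th multiresolution space. It is a product of $d$ univariate kernels, each with $O(2^j)$ terms of which $O(1)$ are active. The truncated covariance is $\Pi_0+\sum_{j<H}4^{-js}(\Pi_{j+1}-\Pi_j)$. Summation by parts makes it a nonnegative combination of $\Pi_1,\dots,\Pi_H$, so Lemma 2 applies. ■

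The wavelet covariance is to be rescaled so that its diagonal is at most 1.

### 4.2 Polynomial, Gaussian and Matérn kernels

**Lemma 10** *For $d\ge2$, the kernel $\langle x,x'\rangle^q$ on the unit ball has an exact expansion with $D=q\lceil\log_2d\rceil$ and $b=d$. On $[0,1]^d$, the Gaussian kernel of bandwidth $h$ has an expansion with $D$ and $b$ polynomial in $d$, $\log(2/\zeta)$ and $\log(2+1/h)$. So does the Matérn kernel of any fixed smoothness.*

**Proof** The first claim follows from Lemma 2.

For the Gaussian kernel, rescale to $h=1$ and consider one coordinate. Put $\theta=H^{-1/2}$ and $\phi_i(s)=(2\theta^2/\pi)^{1/4}e^{-(s-i\theta)^2}$ for $i\in\mathbb Z$. Poisson summation gives
$$\sum_i\phi_i(s)\phi_i(t)=e^{-(s-t)^2/2}\big(1+O(e^{-\pi^2H/2})\big).$$
Setting $\phi_i(s)=0$ when $|s-i\theta|>\sqrt H$ adds an error $O(e^{-H})$. It leaves $O(H+\sqrt H/h)$ features, at most $2H+1$ of them active. Take $H=C\log(2d/\zeta)$ and multiply the $d$ coordinates.

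With $r=\|x-x'\|/h$, the Matérn kernel of smoothness $\kappa$ is
$$\Gamma(\kappa)^{-1}\int_{\mathbb R}\exp\big(\kappa t-e^t-r^2e^{-t}/4\big)\,dt.$$
On the strip $|\operatorname{Im}t|\le\pi/3$ the integrand is analytic and bounded by $\exp(\kappa\operatorname{Re}t-e^{\operatorname{Re}t}/2)$, uniformly in $r$. The trapezoidal rule with step $1/H$, restricted to $|t|=O(H)$, therefore has uniform error $O(e^{-H})$. It is a positive combination of $O(H^2)$ Gaussian kernels with bounded total weight and bandwidths $he^{O(H)}$. Apply Lemma 2 (iii). ■

For all these kernels, Corollary 8 gives the cost $N^{1.3+o(1)}$ when $d$ and the other parameters ($H$, $q$, $\log(2+1/h)$) are $N^{o(1)}$.

### 4.3 Adaptivity to the law

The space $\mathcal G$ is drawn before the data, yet its required size depends only on their effective dimension. Suppose it is known that $\mathcal N(\lambda)=O(\lambda^{-a})$ for some $0<a\le1$. With $\lambda=N^{-1/(1+a)}$, Theorem 7 gives the usual rate $N^{-1/(1+a)}$ in $\tilde O(N^{1+0.6a/(1+a)})$ operations. An explicit feature matrix of that effective dimension has $N^{1+a/(1+a)}$ entries.

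## 5. Efficient implementation

**Products with the feature matrix.** The saving comes from the factorisation $\psi^j=U_jV_j^\top$.

**Lemma 11** *All the matrices $U_j(x_n)$ and $V_j(x_n)$ can be computed in $\tilde O(\mathsf M(N,m))$ operations. Each product of $\Psi$ or $\Psi^\top$ with a vector then has the same cost.*

**Proof** The rows of $U_j(x)$ are those of $G_{j-1}U_{j-1}(x)M_j^a(x)$ for $a=0,1$. Placing the $N$ matrices $U_{j-1}(x_n)$ side by side, we apply $G_{j-1}$ to all of them in one matrix product. The remaining work is $O(Nmb^2)$. The recursion for $V_j$ is symmetric.

Up to the scaling of $\psi$, the $j$-th block of $\Psi^\top u$ is $\sum_nu_nU_j(x_n)V_j(x_n)^\top$. This is one product with dimensions at most $2m,Nb,m$. Likewise $(\Psi\beta)_n=\sum_j\langle U_j(x_n),\beta_jV_j(x_n)\rangle$, where $\beta_j$ is the $j$-th block of $\beta$ viewed as a matrix. For each $j$, one product gives all the $\beta_jV_j(x_n)$. ■

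**Large effective dimension.** In Gaussian process regression the regularisation $\mu$ is the noise variance, and $\operatorname{df}_\mu(K)$ can be of order $N$. The term $P^{2.373}$ is then too expensive. We avoid it by keeping formula (3) and choosing the chain $(L_j)$ from the data.

**Theorem 12 (Kernel matrices in subquadratic time)** *Let $x_1,\dots,x_N$ be arbitrary, let $\varepsilon,\mu\in(0,1]$, and suppose $\zeta\le\varepsilon\mu/(16N)$. Each statement below holds with probability at least $1-\delta$. Every cost is to be multiplied by a fixed polynomial in $1/(\varepsilon\mu)$.*

*(i) In $\tilde O(N^{1.629})$ operations one can build an implicit matrix $\tilde K\succeq0$, which can be applied to any vector at the same cost, such that*
$$(1-\varepsilon)(K_k+\mu I)\preceq\tilde K+\mu I\preceq(1+\varepsilon)(K_k+\mu I).$$

*(ii) In $\tilde O(N^{1.76})$ operations one can compute $(K_k+\mu I)^{-1}Y$ with relative error $\varepsilon$ in the norm defined by $K_k+\mu I$. This gives the vector of posterior means at the data points with Euclidean error at most $\varepsilon\|Y\|$.*

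*(iii) In $\tilde O(N^{1.87})$ operations one can build an implicit matrix $\tilde K$, which can be applied to any vector at the same cost, such that $\|K_k-\tilde K\|\le\varepsilon$.*

The proof is in Appendix C.

## Appendix A. Approximation error

We call an event *likely* if it fails with probability at most $e^{-C'\ell}$, where $C'$ can be made as large as we wish by adjusting the constants of the construction. Each high-probability proof uses $e^{O(\ell)}$ such events and has $\log m=O(\ell)$, so a union bound completes it.

### A.1 Concentration lemmas

The first lemma is the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1), applied with the variance bound $\theta\,\mathbb EX$.

**Lemma 13** *Let $X=\sum X_i$ be a sum of independent positive semidefinite matrices, each either deterministic or of norm at most $\theta$. Suppose $\|\mathbb EX\|\le1$. For $0<s\le1$,*
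$$\mathbb P(\|X-\mathbb EX\|>s)\le C(1+\operatorname{tr}\mathbb EX)\,e^{-cs^2/\theta}.$$

Now drop the bound on $\|\mathbb EX\|$, take $\nu>0$, and conjugate by $(\mathbb EX+\nu I)^{-1/2}$. We obtain, with probability at least $1-C(1+\operatorname{tr}\mathbb EX/\nu)e^{-c\nu/\theta}$,
$$\tfrac12(\mathbb EX+\nu I)\preceq X+\nu I\preceq\tfrac32(\mathbb EX+\nu I). \tag{6}$$

**Lemma 14** *Let $L$ be one of the $L_j$ or $R_j$, possibly tensored with an identity. Fix an $r$-dimensional subspace of its domain and $\theta\in(0,1]$. If $m\ge CD^2(r+\ell)/\theta^2$, it is likely that $L$ multiplies every squared norm in this subspace by a factor in $[1-\theta,1+\theta]$.*

**Proof** For one Gaussian matrix $G$ and a fixed unit vector $v$, the singular value decomposition of $v$ shows that $\|(G\otimes I)v\|^2$ is a convex combination of $\chi_m^2/m$ variables. By convexity of the exponential, it deviates from 1 by more than $s\le1$ with probability at most $2e^{-ms^2/8}$. Use this with $s=\theta/(4D)$ at each step of the chain. Then take a union bound over a $1/4$-net of the unit sphere of the subspace, of size at most $9^r$. ■

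We need a sharper statement for a single Gaussian step. Write a linear map $Z:\mathbb R^N\to\mathcal A\otimes\mathbb R^q$, with $\mathcal A$ a Euclidean space, as $Zu=\sum_sZ_su\otimes e_s$. Its *marginal* on $\mathcal A$ is
$$\varrho(Z)=\sum_sZ_sZ_s^\top,\qquad\text{so that}\qquad\operatorname{tr}\varrho(Z)=\|Z\|_F^2.$$

**Lemma 15** *Fix $Z$ with $q\le2m$, and $\theta\in(0,1]$. Let $G$ be an $m\times q$ matrix with i.i.d. centred Gaussian entries of variance $1/m$. If $m\ge C\ell^2(1+\|\varrho(Z)\|)/\theta^2$, it is likely that, for all $u$,*
$$\big|\,\|(I\otimes G)Zu\|^2-\|Zu\|^2\big|\le\theta\,(\|Zu\|^2+\|u\|^2).$$

**Proof** Put $\rho=1+\|\varrho(Z)\|$. Replace $Z$ by $Z(Z^\top Z+I)^{-1/2}$, which decreases the marginal and makes $\|Z\|\le1$. We must now show
$$\Big\|\frac1m\sum_{t\le m}\Xi_t^\top\Xi_t-Z^\top Z\Big\|\le\theta,\qquad\Xi_t=\sum_s\sqrt m\,G_{ts}Z_s .$$
The $\Xi_t$ are i.i.d., with $\mathbb E\,\Xi_t^\top\Xi_t=Z^\top Z$ and $\mathbb E\,\Xi_t\Xi_t^\top=\varrho(Z)$. Their ranges lie in a fixed space of dimension at most $qN$. The tail bound for Gaussian matrix series (Tropp, 2015, Theorem 4.1.1) gives
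$$\mathbb P(\|\Xi_t\|^2>s)\le3mN\,e^{-s/(2\rho)}.$$
Replace $\Xi_t$ by zero whenever $\|\Xi_t\|^2>C_1\rho\ell$. For a large constant $C_1$, it is likely that no term changes. Integrating the tail shows that the mean moves by at most $\rho/m\le\theta/2$. The truncated summands have norm at most $C_1\rho\ell/m$, so Lemma 13 makes a deviation of at most $\theta/2$ likely. ■

### A.2 Proof of Theorem 3

The function $g(x)=\langle\alpha,Q\phi(x)\rangle$ belongs to $\mathcal G$, because $(L_j\otimes R_j)\phi=(G_j\otimes I)\psi^j$. Fix $x$, and expand $I-\mathcal L_{j-1}$ in (4) as a telescoping sum. This gives
$$f_\alpha(x)-g(x)=\sum_{1\le i<j\le D}\xi_{ij},\qquad\xi_{ij}=\big\langle v,(\Delta_i\otimes I\otimes\Delta_j')v'\big\rangle .$$
Here $\Delta_i=I-G_i^\top G_i$ and $\Delta'_j=I-G_j'^\top G'_j$. The vectors $v$ and $v'$ are the images of $\alpha$ and $\phi(x)$ under $L_{i-1}\otimes I\otimes R_j$.

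The variable $\xi_{ij}$ depends only on $G_1,\dots,G_i$ and $G'_j,\dots,G'_D$. Its mean over $G_i$ alone is zero, and so is its mean over $G'_j$ alone. Hence distinct $\xi_{ij}$ are orthogonal.

For any fixed matrix $F$ we have $\mathbb E\langle\Delta_i,F\rangle^2\le2\|F\|_F^2/m$, and likewise for $\Delta'_j$. By independence, the covariance operator of $\Delta_i\otimes\Delta_j'$ has norm at most $4/m^2$. View $v,v'$ as matrices whose columns are indexed by the digits strictly between $i$ and $j$. Then $\xi_{ij}=\langle\Delta_i\otimes\Delta_j',vv'^\top\rangle$, so
$$\mathbb E\,\xi_{ij}^2\le\frac4{m^2}\,\mathbb E\,\|v\|_F^2\|v'\|_F^2 .$$
By the $\chi^2$ representation in Lemma 14, each Gaussian step multiplies the fourth moment of a norm by at most $1+2/m$. The Cauchy–Schwarz inequality and $m\ge2D$ bound the last expectation by $e\|\alpha\|^2\|\phi(x)\|^2$. Sum over the fewer than $D^2/2$ pairs and integrate in $x$. ■

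### A.3 Proof of Theorem 4

Fix $n$, and set
$$\Omega=\mu I-\mu(1-1/N)e_ne_n^\top,\qquad W=\Phi^\top(K+\Omega)^{-1/2}.$$
The matrix $WW^\top-\Phi^\top(K+\mu I)^{-1}\Phi$ lies between $0$ and $I$ and has rank at most one. Thus $\|W\|_F^2\le P+1\le2P$.

Let $W_j=(I\otimes R_j)W$. By Lemma 14, applied to $W$ viewed as one vector, it is likely that $\|W_j\|_F^2\le4P$. For $u\in\mathbb R^N$ write
$$v_j=W_ju,\qquad p_j=(L_{j-1}\otimes I)v_j,$$
so that $v_D=Wu$ and $v_1=p_1$. Put $\theta=1/(70D)$. We claim it is likely that, for all $u$ and all $j\ge2$,
$$\|v_j\|\le\|v_{j-1}\|+5\|p_j\|+7\theta(\|v_j\|+\|u\|). \tag{7}$$
In words, whatever norm the right chain loses at step $j$ is visible in the $j$-th block of features.

**Splitting the marginal.** Fix $j$ and condition on $R_j$. Write $L=L_{j-1}$ and $G=G_j'$. They are independent and act on different tensor factors, so they commute; we omit identity factors. Note that $v_{j-1}=Gv_j$.

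Let $\varrho$ be the marginal of $W_j$ on the first $j-1$ digits. It has trace at most $4P$ and rank at most $2mN$. Sort its nonzero eigenvalues in decreasing order and group them in blocks of $r=\lceil\sqrt P\rceil$. Let $\Pi_0,\Pi_1,\dots$ be the corresponding projections, and let $s_t$ be the largest eigenvalue in block $t$. For $t\ge1$, $s_t$ is at most the average of block $t-1$. Hence
$$\sum_{t\ge1}s_t\le4P/r\le4\sqrt P.$$

By Lemma 14, it is likely that $L$ preserves norms within $1\pm\theta$ on the range of every $\Pi_t$. Put $Z=(I-\Pi_0)W_j$. Since $\varrho(Z)\preceq\sum_{t\ge1}s_t\Pi_t$,
$$\|\varrho(Z)\|\le4\sqrt P,\qquad\|\varrho(LZ)\|\le\sum_{t\ge1}s_t\|L\Pi_t\|^2\le16\sqrt P.$$
Now condition also on $L$. Our choice of $m$ allows us to apply Lemma 15, with accuracy $\theta^2$, to both $Z$ and $LZ$. Using $|a-a'|\le|a^2-a'^2|^{1/2}$ for $a,a'\ge0$, it is likely that
$$\|Z'u\|\le\|GZ'u\|+\theta(\|Z'u\|+\|u\|)\qquad\text{for all }u\text{ and }Z'\in\{Z,LZ\}. \tag{8}$$
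It is also likely that $\|G\|\le3$, by the standard bound for an $m\times2m$ Gaussian matrix.

**One step of the chain.** Write $v_j=h+l$ with $h=\Pi_0v_j$ and $l=Zu$, and put $s=\|v_j\|+\|u\|$. By (8),
$$\|l\|\le\|Gl\|+\theta s. \tag{9}$$
Since $Ll=p_j-Lh$, we have $\|Ll\|\le\|p_j\|+2\|v_j\|$. So (8) also gives $\|Ll\|\le\|GLl\|+\|p_j\|+2\theta s$.

Next, $GLl=Gp_j-LGh$, and $Gh$ is still fixed by $\Pi_0$. Therefore
$$\|GLl\|\le3\|p_j\|+(1+\theta)\|Gh\|\le3\|p_j\|+\|Gh\|+3\theta s.$$
Combining these bounds,
$$\|h\|\le\|Lh\|+\theta s\le\|p_j\|+\|Ll\|+\theta s\le\|Gh\|+5\|p_j\|+6\theta s. \tag{10}$$
Both $v_j=h+l$ and $v_{j-1}=Gh+Gl$ are orthogonal decompositions. Thus (9), (10) and the triangle inequality in $\mathbb R^2$ give (7).

**Summing the steps.** Let $M=\max_j\|v_j\|$. Summing (7) gives $M\le5\sum_j\|p_j\|+(M+\|u\|)/10$. Hence $\|Wu\|\le6\sum_j\|p_j\|+\|u\|/9$, and
$$\|Wu\|^2\le72D\sum_j\|p_j\|^2+\tfrac12\|u\|^2.$$
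Substitute $u=(K+\Omega)^{1/2}z$. Then $Wu=\Phi^\top z$ and $144D\sum_j\|p_j\|^2=\|\Psi^\top z\|^2$. We obtain $K\preceq\frac12\Psi\Psi^\top+\frac12(K+\Omega)$, which is (5).

For the last assertion, set
$$B=\Psi^\top(\Psi\Psi^\top+\mu I)^{-1}\Phi,\qquad E=\mu(\Psi\Psi^\top+\mu I)^{-1}\Phi .$$
Then
$$\Phi=\Psi B+E,\qquad B^\top B+\mu^{-1}E^\top E=\Phi^\top(\Psi\Psi^\top+\mu I)^{-1}\Phi\preceq I, \tag{11}$$
where the inequality follows from (5). Take $\beta=B\alpha$. ■

## Appendix B. The algorithm and its excess risk

### B.1 Leverage scores

We use the halving scheme of Kapralov et al. (2014), and check that it needs only products with $\Psi$ and a few of its rows. Let $p=\tilde O(P)$ be the number of columns of $\Psi$. For $\nu=2^i\mu$, with $i$ decreasing from $\lceil C\ell\rceil$ to $0$, we maintain a sampling matrix $S$ such that
$$\tfrac12(\Psi^\top\Psi+\nu I)\preceq A_\nu:=(S\Psi)^\top S\Psi+\nu I\preceq\tfrac32(\Psi^\top\Psi+\nu I). \tag{12}$$
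Since $\mathbb E\|\Psi\|_F^2\le288D^2N$, it is likely that the first $\nu$ exceeds $\|\Psi\|^2$. The empty sample then satisfies (12).

Given $A_{2\nu}$, the quantity $\psi(x_n)^\top A_{2\nu}^{-1}\psi(x_n)$ is within a factor 3 of the leverage score at level $\nu$. It equals $\|FA_{2\nu}^{-1}\psi(x_n)\|^2$, where $F$ stacks $S\Psi$ on $\sqrt{2\nu}\,I$. A Gaussian projection to $O(\ell)$ dimensions is likely to preserve these $N$ squared norms within a factor 2. We thus estimate all scores with $O(\ell)$ products by $\Psi$ and $\tilde O(P^{2.373})$ further operations.

Now draw a fresh sample as in Step 2. The scores sum to at most $p$, so it is likely to have $O(\ell p)$ rows. After conjugation by $(\Psi^\top\Psi+\nu I)^{-1/2}$, each random summand of $(S\Psi)^\top S\Psi$ has norm at most $1/(C\ell)$. Lemma 13 makes (12) likely at level $\nu$. The last stage is Step 2 of the algorithm.

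### B.2 Proof of Proposition 5

**The residual.** The matrix $B^\top B+\mu^{-1}E^\top E$ in (11) is bounded by both $I$ and $\Phi^\top\Phi/\mu$. Comparing eigenvalues gives
$$\|B\|_F^2+\mu^{-1}\|E\|_F^2\le2\operatorname{df}_\mu(K)\le2P.$$
The $n$-th row of $E$ is $u^\top\Phi$, where $u=\mu(\Psi\Psi^\top+\mu I)^{-1}e_n$. This vector satisfies $u_n=1-\tau_n$ and $u^\top(\Psi\Psi^\top+\mu I)u=\mu u_n$. By (5),
$$\|E^\top e_n\|^2=u^\top Ku\le\mu u_n-\mu(1-1/N)u_n^2\le\mu(\tau_n+1/N).$$
So the probabilities $\pi_n$ are also large enough to sample $E$. Apply Lemma 13 to $(SE)^\top SE/\mu$ and to the scalar $\|SE\|_F^2/(2\mu P)$. It is likely that
$$\|SE\|^2\le\tfrac32\mu,\qquad\|SE\|_F^2\le3\mu P. \tag{13}$$

**The error of $\tilde\Phi$.** Let $F$ stack $S\Psi$ on $\sqrt\mu\,I$, so that $A=F^\top F$. Substituting $S\Phi=S\Psi B+SE$ in the definition of $\tilde\Phi$ gives
$$\tilde\Phi-\Phi=\Psi A^{-1}F^\top\begin{pmatrix}SE\\-\sqrt\mu\,B\end{pmatrix}-E.$$
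By (12), $\|\Psi A^{-1}F^\top\|^2=\|\Psi A^{-1}\Psi^\top\|\le2$. Hence
$$\|\tilde\Phi-\Phi\|\le(\sqrt5+1)\sqrt\mu,\qquad\|\tilde\Phi-\Phi\|_F\le(\sqrt{10}+\sqrt2)\sqrt{\mu P},$$
which gives the first two claims.

**The iteration.** Consider the quadratic forms $\|X\alpha\|^2+\gamma\|\alpha\|^2$ for
$$X=\tilde\Phi,\quad\Phi,\quad\Psi B,\quad S\Psi B,\quad S\Phi.$$
Since $\gamma\ge\mu$, each is equivalent to the next within universal constants. This follows, in order, from the bound just proved, from (11), from (12) with $\|B\|\le1$, and from (13).

Multiplying Step 4 by $(S\Phi)^\top$ gives
$$\alpha_{t+1}-\tilde\alpha=\Big[I-c\big((S\Phi)^\top S\Phi+\gamma I\big)^{-1}\big(\tilde\Phi^\top\tilde\Phi+\gamma I\big)\Big](\alpha_t-\tilde\alpha).$$
The operator in brackets is self-adjoint for $|\cdot|_\sim$. For a small universal $c$, its spectrum lies in $[0,1-c']$ with $c'>0$ universal. This proves the third claim.

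The algorithm uses $\tilde O(1)$ products by $\Psi$ or $\Psi^\top$, $\tilde O(P^2)$ kernel values, and $\tilde O(1)$ operations on matrices of size $\tilde O(P)$. Lemma 11 gives the stated cost. ■

### B.3 Proof of Theorem 6

We have $\operatorname{df}_\mu(K)\le\min\{N,\gamma P/\mu\}$. Apply Proposition 5 with this bound in place of $P$; by (2), the cost is as stated. For every $\alpha$,
$$\big|J(\alpha)^{1/2}-\tilde J(\alpha)^{1/2}\big|\le4\sqrt\mu\,\|\alpha\|\le4\sqrt c\,\varepsilon\,\min\{J(\alpha),\tilde J(\alpha)\}^{1/2}.$$
Moreover $\tilde J(\alpha_t)-\min\tilde J=|\alpha_t-\tilde\alpha|_\sim^2\le e^{-ct}\|Y\|^2$, while $\min J\ge\gamma\|Y\|^2/(\gamma+2N)$. Taking $\hat\alpha=\alpha_t$ with $t=\lceil C\ell\rceil$ proves the result. ■

### B.4 Proof of Theorem 7

**Replacing the kernel.** Let $\iota:\mathcal H\to L_2(\mathcal P)$ send $\alpha$ to $f_\alpha$. The assumption on the kernel gives $T\preceq\iota\iota^*+\zeta I$. Put $\alpha^\circ=\iota^*(\iota\iota^*+\zeta I)^{-1}f^*$. The computation of (11) shows that
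$$\|\alpha^\circ\|^2+\zeta^{-1}\|f^*-f_{\alpha^\circ}\|_{\mathcal P}^2\le\|f^*\|_{\mathcal K}^2.$$

**Three events for the design.** Write $|\alpha|^2=\|\Phi\alpha\|^2+\mu\|\alpha\|^2$. Each of the following has probability at least $1-\delta/4$.

(a) $\sum_n(f^*-f_{\alpha^\circ})^2(x_n)\le\mu\|f^*\|_{\mathcal K}^2$. This is Markov's inequality.

(b) $N\|f_\alpha\|_{\mathcal P}^2\le2|\alpha|^2$ for all $\alpha$. This is (6) with $X=\Phi^\top\Phi$, $\theta=2$ and $\nu=\mu$.

(c) $\operatorname{df}_\mu(K)\le6P$.

To prove (c), let $\Pi$ project $\mathcal K$ onto the eigenspaces of the covariance operator with eigenvalues above $\lambda$. Its rank is at most $2P$. Weyl's inequalities give
$$\operatorname{df}_\mu(K_k)\le\operatorname{rank}\Pi+\mu^{-1}\sum_n\|(I-\Pi)k(x_n,\cdot)\|_{\mathcal K}^2.$$
The last term has mean at most $2P$ and summands at most $1/\mu$. By Lemma 13, it is at most $3P$ with the required probability. Finally $\|K-K_k\|\le N\zeta$, so $\operatorname{df}_\mu(K)\le\operatorname{df}_\mu(K_k)+N^2\zeta/\mu\le6P$.

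**The noise.** Work on these events and on that of Proposition 5, applied with $\delta/4$. The norms $|\cdot|$ and $|\cdot|_\sim$ are within a factor 5 of each other. We can write
$$Y=\tilde\Phi\alpha^\circ+r+\eta,\qquad\|r\|\le5\sqrt\mu\,\|f^*\|_{\mathcal K},$$
where $\tilde\Phi$ and $r$ do not depend on the noise. With $\tilde A=\tilde\Phi^\top\tilde\Phi+\mu I$,
$$\tilde\alpha-\alpha^\circ=\tilde A^{-1}\big(\tilde\Phi^\top(r+\eta)-\mu\alpha^\circ\big).$$
The matrix $\tilde A^{-1/2}(\tilde\Phi^\top,\sqrt\mu\,I)$ has orthonormal rows, so
$$\mathbb E_\eta|\tilde\alpha-\alpha^\circ|_\sim^2\le\|r\|^2+\mu\|\alpha^\circ\|^2+\sigma^2\|\tilde\Phi\tilde A^{-1/2}\|_F^2.$$
For the last term,
$$\|\tilde\Phi\tilde A^{-1/2}\|_F^2\le2\|\Phi\tilde A^{-1/2}\|_F^2+2\mu^{-1}\|\Phi-\tilde\Phi\|_F^2\le50\operatorname{df}_\mu(K)+300P\le600P.$$

The iteration error is at most $N^{-1}(|\tilde\alpha-\alpha^\circ|_\sim+|\alpha^\circ|_\sim)$, and $|\alpha^\circ|_\sim^2\le CN\|f^*\|_{\mathcal K}^2$. Therefore
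$$\mathbb E_\eta|\alpha_t-\alpha^\circ|^2\le C(\mu\|f^*\|_{\mathcal K}^2+\sigma^2P).$$
Event (b) and the bound on $\|f^*-f_{\alpha^\circ}\|_{\mathcal P}$ give the risk. The output is a combination of $\tilde O(P)$ kernel sections, which gives the cost of a prediction. ■

## Appendix C. Kernel matrices

We prove Theorem 12.

### C.1 A chain adapted to the data

Keep the Gaussian chain $(R_j)$. Independently, draw $r$ data points uniformly with replacement, where $r$ is chosen below. Let $\mathcal U_j$ be the span of the columns of $\phi_{\le j}(x)$ over these points, with $\mathcal U_0=\mathbb R$. Then $\dim\mathcal U_j\le rb$ and $\mathcal U_j\subset\mathcal U_{j-1}\otimes\mathbb R^2$.

Replace $G_j$ by a matrix whose rows form an orthonormal basis for the span of the columns of $U_j(x)$ over the drawn points. By induction, $\mathcal L_j$ is the orthogonal projection onto $\mathcal U_j$. Identity (4) is algebraic, so it remains valid.

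Define $\tilde K=\Phi Q\Phi^\top$. Each $I-G_j^\top G_j$ is a projection, so (3) gives $\tilde K=\bar\Psi\bar\Psi^\top$ for the features
$$\bar\psi^j(x)=\bar U_j(x)V_j(x)^\top,\qquad\bar U_j=(I-G_j^\top G_j)U_j,\qquad G_D=0.$$
The proof of Lemma 11 applies to these features. Building and applying $\tilde K$ thus costs $\tilde O(\mathsf M(N,r+m)+r^{2.373})$.

### C.2 The remaining marginals are small

Let $\varrho_j$ be the marginal of $\Phi^\top$ on the first $j$ digits. It is a sum of $N$ positive semidefinite terms of trace at most 2, one for each data point. The terms of the drawn points are supported on $\mathcal U_j$.

Put $\rho=CN\ell/r$. Apply (6), with $\nu=\rho$, to $N/r$ times the sum of the drawn terms. Restricting the lower bound to $\mathcal U_j^\perp$, it is likely that
$$\|(I-\mathcal L_j)\varrho_j(I-\mathcal L_j)\|\le\rho .$$

Take $m\ge CD^2(b+\ell)$. By Lemma 14, it is likely that $R_j$ at most doubles squared norms on the column space of each $\phi_{>j}(x_n)$. It then at most doubles the marginal of each point, in the semidefinite order. Hence
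$$Z_j=\big((I-\mathcal L_{j-1})\otimes I_2\otimes R_j\big)\Phi^\top$$
has a marginal of norm at most $2\rho$ on the first $j-1$ digits.

For $u\in\mathbb R^N$ set $a_j=\|Z_ju\|^2$ and $a_j'=\|(I\otimes G_j')Z_ju\|^2$. By (4),
$$u^\top(K-\tilde K)u=\sum_{j=2}^D(a_j-a_j'). \tag{14}$$
The matrix $G'_j$ is independent of $Z_j$. Let $\nu>0$ and $\theta\in(0,1]$, and take $m\ge C\ell^2(1+\rho/\nu)/\theta^2$. By Lemma 15, applied to $Z_j/\sqrt\nu$, it is likely that
$$|a_j-a_j'|\le\theta(a_j+\nu\|u\|^2)\qquad\text{for all }u\text{ and }j. \tag{15}$$

### C.3 Relative and additive errors

For (i), choose $r=\lceil\sqrt N\rceil$, $\nu=\mu$ and $\theta=\varepsilon/(4D)$. Then $m=\tilde O(\sqrt N/(\mu\varepsilon^2))$, and (2) gives the cost.

The inclusion $\mathcal U_{j-1}\subset\mathcal U_{j-2}\otimes\mathbb R^2$ implies $a_{j-1}\le a_j'$. Also $a_D\le u^\top Ku$. Downward induction with (15) yields
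$$a_j+\mu\|u\|^2\le(1+\theta)^{D-j}\,u^\top(K+\mu I)u.$$
By (14),
$$|u^\top(K-\tilde K)u|\le\big((1+\theta)^D-1\big)\,u^\top(K+\mu I)u\le\tfrac\varepsilon2\,u^\top(K+\mu I)u.$$
Since $\|K-K_k\|\le\varepsilon\mu/16$, part (i) follows.

For (iii), note that each column $z$ of $Z_j$ has rank at most $b$ across the cut after digit $j-1$. Write $z=\sum_{t\le b}g_t\otimes h_t$ with orthonormal $h_t$. The Cauchy–Schwarz inequality gives $zz^\top\preceq b\sum_tg_tg_t^\top\otimes I$. Summing over the columns,
$$Z_jZ_j^\top\preceq b\,\varrho(Z_j)\otimes I,\qquad\text{so}\qquad a_j\le2b\rho\|u\|^2.$$
Choose $r=\lceil(N/\varepsilon)^{2/3}\rceil$, $\nu=\rho$ and $\theta=\min\{1,\varepsilon/(6Db\rho)\}$. Then (14) and (15) give $\|K-\tilde K\|\le3Db\theta\rho\le\varepsilon/2$, and hence $\|K_k-\tilde K\|\le\varepsilon$. Here $m=\tilde O((N/\varepsilon)^{2/3})$, and (2) gives the cost.

### C.4 Solving the system

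For (ii), use the construction of (i) with accuracy $\varepsilon/4$, which the bound on $\zeta$ still permits. Put $u^*=(K_k+\mu I)^{-1}Y$. The vector $\tilde u=(\tilde K+\mu I)^{-1}Y$ approximates $u^*$ with relative error at most $\varepsilon/3$ in the required norm. Moreover
$$\tilde u=\mu^{-1}(Y-\bar\Psi\beta),\qquad(\bar\Psi^\top\bar\Psi+\mu I)\beta=\bar\Psi^\top Y.$$
Since $\|K_k\|\le N$, it suffices to solve the last system with relative error $c\varepsilon\mu/N$ in its energy norm.

By (i), the rows of $\bar\Psi$ have squared norm at most 3. Draw $q=\lceil N^{0.74}\rceil$ of them uniformly, forming a matrix $\bar\Psi_q$, and set
$$F=\frac Nq\bar\Psi_q^\top\bar\Psi_q+\nu I,\qquad\nu=\frac{CN\ell}q\ge\mu.$$
By (6), it is likely that $F$ is within a constant factor of $\bar\Psi^\top\bar\Psi+\nu I$. Conjugate gradients preconditioned by $F$ then needs $\tilde O(\sqrt{\nu/\mu})=\tilde O(N^{0.13}\mu^{-1/2})$ iterations.

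By the Woodbury formula, applying $F^{-1}$ requires products by $\bar\Psi_q$ and $\bar\Psi_q^\top$, and the inverse of the $q\times q$ matrix $\bar\Psi_q\bar\Psi_q^\top+(q\nu/N)I$. The entries of this matrix come from
$$\langle\bar\psi^j(x),\bar\psi^j(x')\rangle=\big\langle\bar U_j(x)^\top\bar U_j(x'),\,V_j(x)^\top V_j(x')\big\rangle .$$
Up to polynomial factors in $1/(\varepsilon\mu)$, it is therefore formed and inverted once in $\tilde O(q^{2.373})$ operations. Each iteration costs $\tilde O(N^{1.629}+q^2)$. The total is
$$\tilde O\big(N^{0.74\cdot2.373}+N^{0.13+1.629}\big)=\tilde O(N^{1.76}).$$

Finally, the vector of posterior means is $Y-\mu u^*$. If $\hat u$ is the computed solution, then
$$\mu\|\hat u-u^*\|\le\sqrt\mu\,\varepsilon\,(Y^\top u^*)^{1/2}\le\varepsilon\|Y\|. \qquad\blacksquare$$
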